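# MINIMAX DETECTION OF THE LAST CHAOS IN REGRESSION ON A POISSON PROCESS

Claude

*Autonomous unpublished manuscript*

**Abstract.** Cadre, Klutchnikoff and Massiot [*ESAIM: PS* **21** (2017) 138–158] studied regression on a Poisson point process when the regression function is a sum of $\delta$ chaos. They estimated $\delta$ assuming that the norms of the kernels exceed a fixed constant $m$. We determine how fast $m$ may vanish, for every fixed $\delta$ and every dimension $d$. We work on $[0,1]^d$, with bounded Lipschitz kernels, a noise with bounded conditional fourth moment, and an intensity that is bounded above and below and estimable at the parametric rate. If the noise variance may depend on the covariate, the threshold is $n^{-2/(4+d\delta)}$. If the variance is constant, even unknown, the threshold is $n^{-\alpha_\delta}$ for an explicit exponent $\alpha_\delta$, and it is polynomially smaller as soon as $d\delta>4$. In the plane, $\alpha_\delta=(1-2^{1-\delta})/\delta$ for $\delta\ge2$. No logarithmic factor is lost, and the second lower bound holds with unit intensity and standard Gaussian noise.

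## 1. INTRODUCTION

### 1.1. Testing in nonparametric regression

The classical rate for detecting a Lipschitz function of $D$ variables in $\mathbb L^2$ is $n^{-2/(4+D)}$ (see Ingster and Suslina [13], and Ingster and Sapatinas [12] for random designs). Rates of the same type govern composite hypotheses such as additivity (Abramovich, De Feis and Sapatinas [1], Comminges and Dalalyan [10]). With a random design and a known noise variance, the second moment of the response also reveals any signal of size $n^{-1/4}$. This effect is well understood in linear models (Ingster, Tsybakov and Verzelen [14], Carpentier *et al.* [9]). Under a nonparametric null hypothesis, however, one must first subtract the energy of an unknown function. This is as hard as estimating a residual variance, for which we refer to Wang *et al.* [18], Shen *et al.* [17] and Aronow and Lopatto [2].

### 1.2. The number of chaos

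Regression on a Poisson process $X$ through the chaos expansion was introduced by Cadre and Truquet [8]. Cadre, Klutchnikoff and Massiot [7] considered expansions that stop at an order $\delta$, with kernels $f_1,\dots,f_\delta$. In their Section 4, they recover $\delta$ by thresholding the norms of kernel estimates, under the condition $\|f_k\|\ge m$ for all $k\le\delta$, with $m$ fixed. Related estimation problems have since been treated for Brownian covariates (Bertin and Klutchnikoff [3]) and for sets of fixed cardinality (Biau [4]). We know of no earlier lower bound for the recovery of $\delta$.

We find the smallest order of $m$ for which $\delta$ can be recovered in the model of Section 2. Since $f_\delta$ has $d\delta$ variables, one expects $n^{-2/(4+d\delta)}$. This is correct when the noise variance is an arbitrary bounded function of $X$. For a constant variance it fails whenever $d\delta>4$, and the threshold takes the following values, among others.

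| Range | Threshold for constant variance |
|---|---|
| $d=1,\ \delta\ge4$ | $n^{-(2\delta-2-2^{4-\delta})/(\delta(\delta+1))}$ |
| $d=2,\ \delta\ge2$ | $n^{-(1-2^{1-\delta})/\delta}$ |
| $d\ge4,\ \delta=2$ | $n^{-(d+8)/(8d+16)}$ |
| $d\ge3,\ d(\delta-2)\ge14$ | $n^{-2/(4+d(\delta-2))}$ |

In particular, a pairwise interaction is detectable with an exponent larger than $1/8$ in every dimension. In the last line, the effective dimension $d(\delta-2)$ is even smaller than that of the kernels allowed under the null hypothesis.

The gain comes from the randomness of the number $N$ of points. For a response $Y$, the map $j\mapsto\mathbb E(Y^2\mid N=j)$ is a polynomial, and its leading coefficients give a triangular system for the components of $f_\delta$. Our main result is that no procedure does better than solving this system. The difficulty is that nearby points of a single configuration also affect the variance of $Y$. The least favourable priors must cancel this effect without using more than $\delta$ chaos.

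### 1.3. Chaos and U-statistics

Let $\mathbb X=[0,1]^d$ and let $X$ have mean measure $\mu$. For a finite configuration $s$, write $N=N(s)$ for its number of points and $s^{(l)}$ for the set of $l$-tuples of distinct points of $s$. Let $I_k$ be the $k$-fold integral with respect to $X-\mu$. For bounded symmetric kernels,

$$r(X)=f_0+\sum_{k=1}^\delta\frac{I_k(f_k)}{k!}\quad\Longleftrightarrow\quad r(X)=\sum_{l=0}^\delta\frac1{l!}\sum_{x\in X^{(l)}}g_l(x),\tag{1.1}$$

where

$$g_l=\sum_{k=l}^\delta\frac{(-1)^{k-l}}{(k-l)!}\int f_k\,\mathrm d\mu^{\otimes(k-l)},\qquad f_k=\sum_{l=k}^\delta\frac1{(l-k)!}\int g_l\,\mathrm d\mu^{\otimes(l-k)}\tag{1.2}$$

(see Reitzner and Schulte [16], or Last and Penrose [15], Chap. 12). In particular $g_\delta=f_\delta$.

### 1.4. Organization of the paper

The model is described in Section 2. Section 3 gives matching upper and lower bounds for testing $\delta-1$ chaos against $\delta$ chaos. Section 4 deals with the estimation of $\delta$. The proofs occupy Sections 5 to 8.

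## 2. MODEL

We observe $n\ge3$ independent copies $(X_i,Y_i)$ of $(X,Y)$. The intensity $\varphi$ of $X$ is an unknown member of a known family $\mathcal I$, which contains the constant function $1$. We assume that there are $\mathcal I$-valued estimators $\hat\varphi_l$, based on $l$ observations, such that for all $\varphi\in\mathcal I$,

$$0<\underline\varphi\le\varphi\le\overline\varphi,\qquad \mathbb E\|\hat\varphi_l-\varphi\|_\infty^2\le\kappa/l.\tag{2.1}$$

This covers the parametric families of [7]. The regression function $r(X)=\mathbb E(Y\mid X)$ has the form (1.1), where for $0\le k\le\delta$,

$$|f_k|\le\bar f,\qquad |f_k(x)-f_k(y)|\le\gamma|x-y|.\tag{2.2}$$

For a fixed $M>3$, the noise $\varepsilon=Y-r(X)$ satisfies

$$\mathbb E(\varepsilon^4\mid X)\le M.\tag{2.3}$$

We use three nested classes $\mathcal G_\delta\subset\mathcal H_\delta\subset\mathcal P_\delta$.

- $\mathcal P_\delta$ contains all the laws of $(X,Y)$ that satisfy (2.1)–(2.3).
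- In $\mathcal H_\delta$, the variance $\mathbb E(\varepsilon^2\mid X)$ is an unknown constant $\sigma^2$.
- In $\mathcal G_\delta$, we have $\varphi=1$, and $\varepsilon$ is $\mathcal N(0,1)$ and independent of $X$.

Kernels may vanish, so each class increases with $\delta$. For $\mathcal Q\in\{\mathcal G,\mathcal H,\mathcal P\}$, let $\mathcal Q_\delta(m)$ be the part of $\mathcal Q_\delta$ where $\|f_\delta\|\ge m$. Here $\|\cdot\|$ is the $\mathbb L^2$-norm for the Lebesgue measure. The minimax testing risk is

$$R_n(\mathcal Q,\delta,m)=\inf_\phi\Big\{\sup_{\mathcal Q_{\delta-1}}\mathbb P(\phi=1)+\sup_{\mathcal Q_\delta(m)}\mathbb P(\phi=0)\Big\},$$

the infimum being over all tests, possibly randomized. A sequence $\rho_n$ is the *threshold* for $\mathcal Q$ if $R_n(\mathcal Q,\delta,m_n)$ tends to $0$ when $m_n/\rho_n\to\infty$, and to $1$ when $m_n/\rho_n\to0$.

**Remark 2.1** (On the moment condition). Condition (2.6) of [7] requires an exponential moment of $Y$ itself. We use (2.3) instead, because no such moment exists when $\delta\ge2$ and $f_\delta\ne0$.

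Indeed, polarization gives a bounded $g\ge0$ with $\int f_\delta\, g^{\otimes\delta}\mathrm d\mu^{\otimes\delta}\ne0$. Under the intensity $(1+tg)\varphi$, the mean of $r(X)$ is a polynomial of degree $\delta$ in $t$, whereas the Kullback–Leibler divergence from the original law is $O(t\ln t)$. The entropy inequality then forces $\mathbb E\mathrm e^{u|r(X)|}=\infty$ for all $u>0$, and Jensen's inequality gives the same for $Y$. See Bonnet and Gusakova [6] for related tail bounds.

## 3. MINIMAX PROPERTIES FOR A GIVEN δ

### 3.1. Exponents

For $k\ge0$, let $\beta_k=2/(4+dk)$. Set $\alpha_k=\beta_k$ if $dk\le4$, and otherwise

$$\alpha_k=\min\Big\{\frac14,\ \beta_{(k-2)_+},\ \theta_k\Big\},\qquad\text{where}\quad\theta_k=\frac{2+d(k-1)\alpha_{k-1}}{4+2d(k-1)}.\tag{3.1}$$

We also put

$$\chi_k=\frac{2(1-\alpha_k)}{2+dk},\qquad a_k=n^{-\alpha_k},\qquad H_k=n^{-\chi_k}.$$

These definitions give

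$$a_kH_k=n^{-1}H_k^{-dk/2}=n^{-2\theta_{k+1}}.\tag{3.2}$$

### 3.2. Test statistics

Let $\nu=\mu/\mu(\mathbb X)$, and write $\langle\cdot,\cdot\rangle_\nu$ for the inner product of any $\mathbb L^2(\nu^{\otimes t})$. For a symmetric function $g$ of at least $t$ variables, let $\pi_tg$ be its Hoeffding projection [11]: the first $t$ variables are centered under $\nu$ and the others are integrated out. Put $u_{t,l}=\pi_tg_l$ and $e_t=u_{t,\delta}$, so that

$$\|f_\delta\|_\nu^2=\sum_{t=0}^\delta\binom\delta t\|e_t\|_\nu^2.\tag{3.3}$$

Given $N=j$, the points of $X$ are i.i.d. with law $\nu$, and $r(X)$ is a symmetric function $r_j$ of them. By (1.1) and binomial inversion,

$$\pi_tr_j=\sum_{l=t}^\delta\binom{j-t}{l-t}u_{t,l},\qquad u_{t,l}=\sum_{j=t}^l(-1)^{l-j}\binom{l-t}{j-t}\pi_tr_j.\tag{3.4}$$

Hence, on $\mathcal H_\delta$,

$$V(j):=\mathbb E(Y^2\mid N=j)=\sigma^2+\sum_{t=0}^\delta\sum_{l,l'=t}^\delta\binom jt\binom{j-t}{l-t}\binom{j-t}{l'-t}\langle u_{t,l},u_{t,l'}\rangle_\nu .$$

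The product of the three binomial coefficients is a polynomial in $j$ of degree $l+l'-t$. For $1\le k\le\delta$, let $c_k(t,l,l')$ be its coefficient of $j^{2\delta-k}$, and let $v_k$ be that of $V$. The only contributing term with $t\ge k$ is $(t,l,l')=(k,\delta,\delta)$. Therefore

$$\|e_k\|_\nu^2=k!\,(\delta-k)!^2\Big(v_k-\sum_{t<k}\sum_{l,l'}c_k(t,l,l')\langle u_{t,l},u_{t,l'}\rangle_\nu\Big).\tag{3.5}$$

For $t=k-1$, a nonzero coefficient requires $l=\delta$ or $l'=\delta$. Thus *every term with $t=k-1$ contains $e_{k-1}$*.

Take three disjoint subsamples of size $n'=\lfloor n/3\rfloor$. The first gives $\hat\varphi$, hence plug-in estimates $\hat\nu$ of $\nu$ and $\hat p_j$ of $p_j=\mathbb P(N=j)$. For $0<h\le1$, cut $\mathbb X$ into $\lceil1/h\rceil^d$ congruent cubes. Let $C_h(z)$ be the cube containing $z$, and set

$$\hat W_h(x,z)=\frac{\mathbf 1_{x\in C_h(z)}}{\hat\nu(C_h(z))}-1.$$

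List the points $X_{i,1},X_{i,2},\dots$ of $X_i$ in uniformly random order. Summing over the second subsample, define for $z\in\mathbb X^t$

$$\hat u^h_{t,l}(z)=\frac1{n'}\sum_i\sum_{j=t}^l(-1)^{l-j}\binom{l-t}{j-t}\frac{Y_i\mathbf 1_{N(X_i)=j}}{\hat p_j}\prod_{b=1}^t\hat W_h(X_{i,b},z_b).$$

Define $\tilde u^h_{t,l}$ in the same way from the third subsample. As is usual for quadratic functionals since Bickel and Ritov [5], we multiply independent estimates:

$$\hat B^h_{t,l,l'}=\langle\hat u^h_{t,l},\tilde u^h_{t,l'}\rangle_{\hat\nu}.$$

From the second subsample we also form $\hat V(j)=(n'\hat p_j)^{-1}\sum_iY_i^2\mathbf 1_{N(X_i)=j}$. Let $\hat v_k$ be the coefficient of $j^{2\delta-k}$ in the polynomial that interpolates $\hat V(0),\dots,\hat V(2\delta)$.

We estimate $\|e_k\|_\nu^2$ by $\hat q_k$, defined as follows.

- If $dk\le4$, then $\hat q_k=\hat B^{a_k}_{k,\delta,\delta}$.
- If $dk>4$, we substitute $\hat v_k$ and $\hat B^h_{t,l,l'}$ in (3.5), with $h=H_{k-1}$ for $t=k-1$ and $h=n^{-\beta_t}$ for $t\le k-2$.

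The statistics for $\mathcal H$ and $\mathcal P$ are respectively

$$\hat T_\delta=\max_{0\le k\le\delta}a_k^{-2}\hat q_k,\qquad \hat T^\circ_\delta=\max_{0\le k\le\delta}n^{2\beta_k}\hat B^{n^{-\beta_k}}_{k,\delta,\delta}.$$

### 3.3. Results

**Theorem 3.1.** *Let $d,\delta\ge1$. There is a constant $C_\delta$, depending only on $d$, $\delta$ and the constants of the model, such that for all $A\ge1$,*

$$\sup_{\mathcal H_{\delta-1}}\mathbb P(\hat T_\delta>A)+\sup_{\mathcal H_\delta(An^{-\alpha_\delta})}\mathbb P(\hat T_\delta\le A)\le\frac{C_\delta}A.$$

*The same bound holds with $(\mathcal P,\beta_\delta,\hat T^\circ_\delta)$ in place of $(\mathcal H,\alpha_\delta,\hat T_\delta)$.*

Our main result states that neither rate can be improved.

**Theorem 3.2.** *Let $d,\delta\ge1$. For every $\epsilon>0$ there is $c_0>0$ such that*

$$\liminf_{n\to\infty}R_n(\mathcal G,\delta,c_0n^{-\alpha_\delta})\ge1-\epsilon,\qquad\liminf_{n\to\infty}R_n(\mathcal P,\delta,c_0n^{-\beta_\delta})\ge1-\epsilon.$$

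*Both bounds remain true if the two hypotheses are restricted to laws with $\|f_k\|\ge\bar f/4$ for all $1\le k<\delta$.*

The threshold is therefore $n^{-\beta_\delta}$ for $\mathcal P$, and $n^{-\alpha_\delta}$ for both $\mathcal H$ and $\mathcal G$. The recursion can be solved in the ranges listed in the introduction.

**Proposition 3.3.** *We have $\alpha_\delta>\beta_\delta$ if and only if $d\delta>4$. Moreover:*

1. *if $d=1$ and $\delta\ge4$, then $\alpha_\delta=(2\delta-2-2^{4-\delta})/(\delta(\delta+1))$;*
2. *if $d=2$ and $\delta\ge2$, then $\alpha_\delta=(1-2^{1-\delta})/\delta$;*
3. *if $d\ge4$, then $\alpha_2=(d+8)/(8d+16)$;*
4. *if $d\ge3$ and $d(\delta-2)\ge14$, then $\alpha_\delta=\beta_{\delta-2}$.*

**Remark 3.4.** Once the variance is known to be constant, knowledge of its value, of the noise distribution and of the intensity does not improve the rate.

## 4. ADAPTIVE PROPERTIES FOR UNKNOWN δ

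We now estimate $\delta$ with no known upper bound on it. Let $1\le A_n\to\infty$. Let $\bar\delta_n$ be the largest $j\le n$ such that $C_1+\dots+C_j\le\sqrt{A_n}$, and set

$$\hat\delta=\max\{1\le j\le\bar\delta_n:\ \hat T_j>A_n\},$$

with the convention $\max\emptyset=0$ in both definitions. This rule searches downwards, so it needs no condition on the lower order kernels.

For the converse we use the stronger separation condition of [7]. Let $\mathcal Q_j^*(m)$ be the part of $\mathcal Q_j$ where $\|f_k\|\ge m$ for all $1\le k\le j$.

**Theorem 4.1.** *For every $\delta\ge1$,*

$$\sup_{\mathcal H_\delta(A_nn^{-\alpha_\delta})}\mathbb P(\hat\delta\ne\delta)\to0.$$

*Conversely, if $m_n=o(n^{-\alpha_\delta})$, then*

$$\liminf_{n\to\infty}\ \inf_{\tilde\delta}\ \max_{j\in\{\delta-1,\delta\}}\ \sup_{\mathcal G_j^*(m_n)}\mathbb P(\tilde\delta\ne j)\ge\frac12,$$

*where the infimum is over all estimators. Both statements hold for $\mathcal P$ with the exponent $\beta_\delta$, if $\hat\delta$ is built from the $\hat T_j^\circ$.*

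**Remark 4.2.** The converse concerns the recovery of $\delta$. It does not say that a separation condition is needed to estimate $r$ adaptively.

## 5. PROOF OF THEOREM 3.1

From now on, $C$ denotes a positive constant that depends neither on $n$ nor on the law in the class under study.

### 5.1. Technical results

Let $S_k=(4+dk)\alpha_k-2$. With $L=d(k-1)$, direct computation gives

$$\alpha_k-\chi_k=\frac{S_k}{2+dk},\qquad\alpha_{k-1}-\theta_k=\frac{S_{k-1}}{4+2L},\qquad(4+L)\theta_k-2=\frac{LS_{k-1}}{4+2L}.\tag{5.1}$$

**Lemma 5.1.** *We have $S_k\ge0$, with strict inequality if and only if $dk>4$. Moreover $\beta_{k-1}\le\theta_k\le\alpha_{k-1}$ for $k\ge1$, and $(\alpha_k)$ is nonincreasing.*

*Proof.* If $dk\le4$, then $\alpha_k=\beta_k$ and $S_k=0$. If $S_{k-1}\ge0$, then (5.1) gives the bounds on $\theta_k$. When $dk>4$, the three terms in (3.1) then exceed $\beta_k$, so that $S_k>0$, and $\alpha_k\le\theta_k\le\alpha_{k-1}$. We conclude by induction. □

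**Lemma 5.2.** *Let $u=u_{t,l}$ and $u'=u_{t,l'}$. On $\mathcal P_\delta$,*

$$\mathbb E\big|\hat B^h_{t,l,l'}-\langle u,u'\rangle_\nu\big|\le C\Big(h\min(h,\|u\|_\nu,\|u'\|_\nu)+\frac{\|u\|_\nu+\|u'\|_\nu}{\sqrt n}+\frac{h^{-dt/2}}n\Big).$$

*Proof.* Let $E_h$ be the space of functions on $\mathbb X^t$ that are constant on products of cubes. Let $\Pi_h$ be the orthogonal projection onto $E_h$ in $\mathbb L^2(\nu^{\otimes t})$. By (1.2), $u$ and $u'$ are bounded by $C$ and $C$-Lipschitz, so $\|u-\Pi_hu\|_\nu\le\min(Ch,\|u\|_\nu)$, and likewise for $u'$. The identity

$$\langle u,u'\rangle_\nu-\langle\Pi_hu,\Pi_hu'\rangle_\nu=\langle u-\Pi_hu,u'-\Pi_hu'\rangle_\nu$$

accounts for the first term.

Condition on the first subsample and let $\varrho=\|\hat\varphi-\varphi\|_\infty$. By (2.1), the ratios $\mathrm d\hat\nu/\mathrm d\nu$ and $\hat p_j/p_j$, for $j\le2\delta$, are bounded above and below and differ from $1$ by at most $C\varrho$. In particular, the signed measure $\hat W_h(\cdot,z)\,\mathrm d\nu$ is within $C\varrho$ of $\nu(\cdot\mid C_h(z))-\nu$ in total variation. By (3.4), the conditional means $\bar u$ of $\hat u^h_{t,l}$ and $\bar u'$ of $\tilde u^h_{t,l'}$ are thus uniformly within $C\varrho$ of $\Pi_hu$ and $\Pi_hu'$. Hence

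$$\big|\langle\bar u,\bar u'\rangle_{\hat\nu}-\langle\Pi_hu,\Pi_hu'\rangle_\nu\big|\le C\varrho\,(\|u\|_\nu+\|u'\|_\nu)+C\varrho^2.$$

For $w\in E_h$, the function $x\mapsto\langle\prod_b\hat W_h(x_b,\cdot),w\rangle_{\hat\nu}$ is obtained by centering each variable of $w$ under $\hat\nu$. Its norm in $\mathbb L^2(\hat\nu^{\otimes t})$ is therefore at most $\|w\|_{\hat\nu}$. Since $\mathbb E(Y^2\mid X)\le C$ on $\{N\le\delta\}$, the covariance operators $\Sigma,\Sigma'$ of the two estimates have norm at most $C/n$ on $E_h$. By independence, the conditional variance of $\hat B^h_{t,l,l'}$ equals

$$\langle\Sigma\bar u',\bar u'\rangle_{\hat\nu}+\langle\Sigma'\bar u,\bar u\rangle_{\hat\nu}+\operatorname{tr}(\Sigma\Sigma')\le C\,\frac{\|u\|_\nu^2+\|u'\|_\nu^2+\varrho^2}n+C\,\frac{h^{-dt}}{n^2}.$$

It remains to use $\mathbb E\varrho^2\le C/n$. □

### 5.2. Proof of Theorem 3.1

Fix a law in $\mathcal H_\delta$ and let $\zeta=\max_{k\le\delta}\|e_k\|_\nu/a_k$. We claim that for $0\le k\le\delta$,

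$$\mathbb E\big|\hat q_k-\|e_k\|_\nu^2\big|\le C(1+\zeta)a_k^2.\tag{5.2}$$

Note that $h=n^{-\beta_t}$ satisfies $h^{-dt/2}/n=h^2$. If $dk\le4$, then (5.2) follows from Lemma 5.2 and $n^{-1/2}\le a_k$.

Let $dk>4$. By (2.1) and (2.3), $\mathbb E|\hat v_k-v_k|\le Cn^{-1/2}$. By Lemma 5.2, the terms of (3.5) with $t\le k-2$ contribute an error of at most $C(n^{-2\beta_{k-2}}+n^{-1/2})$. The terms with $t=k-1$ contain $e_{k-1}$, so by (3.2) they contribute at most

$$C\big(H_{k-1}\|e_{k-1}\|_\nu+n^{-1/2}+a_{k-1}H_{k-1}\big)\le C(1+\zeta)n^{-2\theta_k}+Cn^{-1/2}.$$

By (3.1), this proves (5.2). Consequently,

$$\mathbb E|\hat T_\delta-\zeta^2|\le C(1+\zeta).$$

On $\mathcal H_{\delta-1}$ we have $\zeta=0$, and Markov's inequality applies. On $\mathcal H_\delta(Aa_\delta)$, relations (2.1) and (3.3) and the bound $a_k\le a_\delta$ give $\zeta\ge A/C$. We may assume $A$ so large that $\zeta^2\ge2A$, since otherwise the claim follows by enlarging $C_\delta$. Then $\mathbb P(\hat T_\delta\le A)\le C(1+\zeta)/\zeta^2\le C/A$.

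On $\mathcal P_\delta$, replace $a_k$ by $n^{-\beta_k}$ and use for every $k$ the argument given for $dk\le4$. □

## 6. PROOF OF THEOREM 3.2

In this section $\varphi=1$, and $X'$ is an independent copy of $X$. We build two random regression functions whose covariances are close, both between different observations and within one observation. All polynomials, graphs and numbers of terms below are independent of $n$.

### 6.1. Technical results

Call $k\ge1$ *terminal* if $\alpha_k\ge1/4$, or if $k\ge2$ and $\alpha_k=\beta_{k-2}$. The index $1$ is terminal. A nonterminal $k$ has $\alpha_k=\theta_k<1/4$, so that

$$a_k^2=a_{k-1}H_{k-1}.\tag{6.1}$$

**Lemma 6.1.** *(i) If $k$ is nonterminal, then $\chi_k\le\chi_{k-1}<\alpha_k<\alpha_{k-1}$.*

*(ii) If $\alpha_k<1/4$ and an integer $i\ge1$ satisfies $4\alpha_k+di\chi_k<1$, then*

$$2i\le k-1\qquad\text{and}\qquad4\alpha_k+di\chi_k+d(k-1-i)\alpha_k>2.$$

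*Proof.* (i) Since $\beta_{k-1}\le\theta_k<1/4$, we have $d(k-1)>4$ and $S_{k-1}>0$. The strict inequalities follow from (5.1) and $2\alpha_k=\alpha_{k-1}+\chi_{k-1}$. With $j=k-1$, the last identity also gives

$$(2+dk)(\chi_j-\chi_k)=(1+d)\chi_j-\alpha_j.$$

This is nonnegative, because $\alpha_j\le\beta_{(j-2)_+}$ implies $\alpha_j/\chi_j\le(2+dj)/(2+d(j-2)_+)\le1+d$.

(ii) The function $\omega(y)=y(1-y)/(1+2y)$ increases on $[0,1/4]$. We first show by induction that

$$S_k\ge2d\,\omega(\alpha_k)\qquad\text{whenever }\alpha_k<1/4.\tag{6.2}$$

Write $\alpha=\alpha_k$ and $L=d(k-1)$. If $k$ is terminal, then $S_k=2d\alpha$ and (6.2) holds. Otherwise, by (5.1), $S_k=d\alpha+R$ with

$$R=L(\alpha_{k-1}-\alpha)=\frac{LS_{k-1}}{4+2L},$$

and we need $R\ge d\alpha(1-4\alpha)/(1+2\alpha)$. If $\alpha_{k-1}\ge1/4$, then $R\ge d(1-4\alpha)/4$, which suffices. If not, induction gives $R\ge d\,\omega(\alpha)L/(2+L)$. It is then enough that $L(1-\alpha)\ge(2+L)(1-4\alpha)$, that is, $(8+3L)\alpha\ge2$. This holds since $\alpha\ge\beta_{k-1}$.

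Now $di<(1-4\alpha)/\chi_k$ and $(\alpha-\chi_k)/\chi_k=S_k/(2-2\alpha)>0$. With (6.2), we obtain

$$4\alpha+di\chi_k+d(k-1-i)\alpha-2=S_k-d\alpha-di(\alpha-\chi_k)>S_k\frac{1+2\alpha}{2-2\alpha}-d\alpha\ge0.$$

Finally, $2i<(1-4\alpha)(2+dk)/(d(1-\alpha))\le k$. The last inequality is equivalent to $(8+3dk)\alpha\ge2$, which follows from $\alpha\ge\beta_k$. □

For $0<h\le1$ and $z\in\mathbb Z^d$, let

$$\psi_{h,z}(x)=\prod_{b=1}^d\cos\Big(\frac\pi2\min\big(|x^b/h-z^b|,1\big)\Big),\qquad K_h(x,y)=\sum_z\psi_{h,z}(x)\psi_{h,z}(y),$$

where superscripts denote coordinates. At most $2^d$ of the $\psi_{h,z}$ are nonzero at any point, and their squares sum to $1$. Thus $K_h$ takes values in $[0,1]$, is $C/h$-Lipschitz, equals $1$ on the diagonal, and vanishes when $|x-y|_\infty\ge2h$.

For $1\le t\le D$ and $G:\mathbb X^D\to\mathbb R$, define the vector

$$\Psi_{h,t}[G](s)=\Big(\sum_{x\in s^{(D)}}G(x)\prod_{j=1}^t\psi_{h,z_j}(x_j)\Big)_{z\in(\mathbb Z^d)^t}.$$

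We write $\Psi_{h,t}$ when $D=t$ and $G=1$.

A *feature* is a map $\Phi=Q(N)\Psi_{h,t}[G]$, where $Q$ is a polynomial, $G$ is $C$-Lipschitz with $\sup|G|\le Ch$, and

$$h=n^{-\tau}\quad\text{for a fixed }\tau\text{ with }(2+dt)\tau>1.\tag{6.3}$$

Its *degree* is $D+\deg Q$ and its *size* is $\sup|G|$.

Let $\Phi$ and $\Phi'$ be features with the same $h$ and $t$, of degrees at most $\delta$ and $\delta-1$ respectively. We allow $\Phi'=0$. Put

$$\Delta(s,s')=\langle\Phi(s),\Phi(s')\rangle+\langle\Phi(s),\Phi'(s')\rangle+\langle\Phi'(s),\Phi(s')\rangle.$$

The pair $(\Phi,\Phi')$ is *admissible* if $\mathbb E\Delta(X,X')^2\le Cn^{-2}$. Its *diagonal* is the function $s\mapsto\Delta(s,s)$. A function $\rho$ of $s$ is *negligible* if $\mathbb E\rho(X)^2\le C/n$.

We check these conditions with the following bound. Suppose that $|F(s,s')|\le b\,(1+N(s)+N(s'))^C$. Suppose also that $F$ vanishes unless distinct points of $s$ and $s'$ form a copy of a given forest, in which each edge $e$ has length at most $Ch_e$. Bounding the indicator of this event by the number of copies and applying the multivariate Mecke formula ([15], Thm. 4.4), we get

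$$\mathbb EF(X,X')^2\le Cb^2\prod_eh_e^d.\tag{6.4}$$

The next lemma uses bounded coefficients with Gaussian moments. This device comes from lower bounds for variance estimation [17, 18].

**Lemma 6.2.** *Consider finitely many admissible pairs $(\Phi_\ell,\Phi'_\ell)$ whose diagonals sum to $w+\rho$, where $w\ge0$ and $\rho$ is negligible. Let $r^*$ be fixed, let $0<c\le1$, and put*

$$r^0=r^*+c\sum_\ell\langle\xi_\ell,\Phi'_\ell\rangle,\qquad r^1=r^*+c\sum_\ell\langle\xi_\ell,\Phi_\ell+\Phi'_\ell\rangle.$$

*Let $\mathbb M_0$ and $\mathbb M_1$ be the corresponding laws of the sample, averaged over the $\xi_\ell$, when the noise is conditionally Gaussian with variance $1+c^2w(X)$ and $1$ respectively. The coordinates of the $\xi_\ell$ can be chosen i.i.d., bounded, centered and of unit variance, with a law independent of $n$ and $c$, so that*

$$\mathrm{TV}(\mathbb M_0,\mathbb M_1)\le Cc^2+o(1).$$

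*Proof.* Suppose first that the coordinates are standard Gaussian. Given $X_1,\dots,X_n$, the response vector is then Gaussian under both laws, with the same mean and with covariances $\Sigma_0,\Sigma_1\succeq I$. The sum of the two Kullback–Leibler divergences is

$$\tfrac12\big\|\Sigma_0^{-1/2}(\Sigma_1-\Sigma_0)\Sigma_1^{-1/2}\big\|_F^2\le\tfrac12\|\Sigma_1-\Sigma_0\|_F^2,$$

where $\|\cdot\|_F$ is the Frobenius norm. The diagonal entries of $\Sigma_1-\Sigma_0$ are $c^2\rho(X_i)$, and the others are $c^2\sum_\ell\Delta_\ell(X_i,X_j)$. Hence $\mathbb E\|\Sigma_1-\Sigma_0\|_F^2\le Cc^4$. Pinsker's inequality bounds the total variation by $Cc^2$.

Next, replace the Gaussian coordinates one at a time by variables with the $p$-point Gauss–Hermite law, $p\ge2$. This law has the same first $2p-1$ moments as $\mathcal N(0,1)$. Given the design and the other coordinates, a coordinate $\xi$ shifts a Gaussian vector of covariance $\succeq I$ by $\xi v$, for some $v\in\mathbb R^n$. A Taylor expansion of the Gaussian density in $\mathbb L^1$ shows that the replacement costs at most $C_p|v|^{2p}$ in total variation.

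The event $\{\max_iN(X_i)\le\ln n\}$ has probability $1-o(1)$. On this event, the coordinate of index $z$ has $|v|^2\le Ch^2(\ln n)^{2\delta}B$, where $B$ counts the $i$ such that $\prod_j\psi_{h,z_j}(x_j)\ne0$ for some $x\in X_i^{(t)}$. The variable $B$ is binomial with mean at most $Cnh^{dt}$, so $\mathbb EB^p\le C_p(1+nh^{dt})^p$. There are at most $Ch^{-dt}$ relevant indices $z$. The total cost for one pair is thus at most

$$C_p\,h^{-dt}(\ln n)^{2p\delta}\big(h^2+nh^{2+dt}\big)^p.$$

By (6.3), this tends to $0$ if $p$ is large enough. □

We now describe the contribution of nearby points to a diagonal. Fix $k\le\delta$ with $\alpha_k<1/4$. By Lemma 6.1(ii), there is $\eta\in(0,\alpha_k-\chi_k)$ such that for all integers $i\ge1$,

$$4\alpha_k+di\chi_k<1\quad\Longrightarrow\quad4\alpha_k+di\chi_k+d(k-1-i)(\alpha_k-\eta)\ge2.\tag{6.5}$$

Put $h=n^\eta a_k$. Put $h'=a_k$ if $k$ is terminal, and $h'=H_{k-1}$ otherwise. By Lemma 6.1(i), both $h$ and $h'$ lie in $[a_k,H_k]$. Hence the map $\mathbf K=(K_{H_k},K_h,K_{h'})$, with values in $[0,1]^3$, is $C/a_k$-Lipschitz and vanishes when $|x-y|_\infty\ge2H_k$.

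Let $\Gamma$ be a simple graph on $\{1,\dots,D\}$ with edge set $E$. Let $g$ be a Lipschitz function on $([0,1]^3)^E$, independent of $n$, which vanishes whenever one of its $|E|$ arguments is zero. We call

$$U(s)=\sum_{x\in s^{(D)}}g\big((\mathbf K(x_j,x_l))_{\{j,l\}\in E}\big)$$

a *diagram*. Its *rank* is $D$ minus the number of connected components of $\Gamma$, isolated vertices included. We use three rules.

**(D1)** Suppose that $g$ depends on all $\binom D2$ pairs, and vanishes whenever an argument indexed by $E$ is zero. Then the corresponding $U$ is a sum of diagrams on the same vertices whose edge sets contain $E$. Indeed, $g=\sum_Fg_F$, where

$$g_F(y)=\sum_{F'\subset F}(-1)^{|F\setminus F'|}g(y\mathbf 1_{F'}).$$

The function $g_F$ depends only on the arguments in $F$ and vanishes with each of them. It is zero unless $F\supset E$.

**(D2)** For a constant $b$, we have $(N-b)U=U^++(D-b)U$, where $U^+$ is $U$ with one isolated vertex added.

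**(D3)** A double sum over $x\in s^{(D)}$ and $y\in s^{(D')}$ splits, according to the coincidences $x_j=y_l$, into sums over distinct points. The graph of each piece is obtained by gluing the corresponding vertices and deleting loops, on which $\mathbf K=(1,1,1)$. Gluing does not increase the number of components.

Let $\mathcal D_k$ be the set of finite sums of diagrams having

*at least one edge, at least $k-1$ vertices, and at most $2\delta-k$ components.*

**Lemma 6.3.** *For every $U\in\mathcal D_k$, there are finitely many admissible pairs whose diagonals sum to $-a_k^2U$ plus a negligible function. Their first members have size $o(a_k)$.*

*Proof.* Consider more generally a term $bU$, where $U\in\mathcal D_k$ is a single diagram with $D$ vertices and rank $i\ge1$, and $b=a_k^2n^{-2\eta q}$ for an integer $q\ge0$. By (6.4), applied to a spanning forest,

$$\mathbb E(bU(X))^2\le Cn^{-4\alpha_k-di\chi_k-4\eta q}.$$

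The term is therefore negligible if $4\alpha_k+di\chi_k\ge1$ or $4\eta q\ge1$. Suppose that neither holds, and let $t=k-1-i$. By Lemma 6.1(ii), $t\ge i$.

*Construction of a pair.* The graph has $D-i\ge t$ components, of which at most $i\le t$ contain an edge. Select $t$ components, including all those that contain an edge. Together they have $t+i=k-1$ vertices. Label these vertices $1,\dots,k-1$, so that $1,\dots,t$ lie in different components. The remaining vertices are isolated, whence

$$U(s)=Q(N)\sum_{x\in s^{(k-1)}}G(x),$$

where $Q$ is a product of $D-k+1$ linear factors. Since $D\le2\delta-k+i$, we can write $Q=Q_1Q_2$ with

$$\deg Q_1\le\delta-k+1,\qquad\deg Q_2\le\delta-k+i=\delta-1-t.$$

Summing over the injections $\iota:\{1,\dots,t\}\to\{1,\dots,k-1\}$, put

$$Z(x)=\sum_\iota\prod_{j=1}^tK_h(x_j,x_{\iota(j)}).$$

The identity injection contributes $1$, so $1/Z$ is a Lipschitz function of the $\mathbf K(x_j,x_l)$. Define

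$$\Phi=-\frac b{2h}\,Q_1(N)\,\Psi_{h,t}[G/Z],\qquad\Phi'=h\,Q_2(N)\,\Psi_{h,t}.$$

*Admissibility.* The degrees are at most $\delta$ and $\delta-1$. We have $b/h\le a_kn^{-\eta}$, and $G/Z$ is bounded and $C/a_k$-Lipschitz. So $\Phi$ meets the Lipschitz requirement and has size $O(a_kn^{-\eta})$. By (6.5), $dt(\alpha_k-\eta)>1$, which implies (6.3).

The function $\Delta(s,s')$ vanishes unless $s$ contains a forest with $i$ edges of length at most $CH_k$, and $t$ of its vertices lie within $Ch$ of distinct points of $s'$. Since $b^2/h^2\le b\le a_k^2$, relations (6.4) and (6.5) give

$$\mathbb E\Delta(X,X')^2\le Ca_k^4H_k^{di}h^{dt}\le Cn^{-2}.$$

*The diagonal.* We have

$$2\langle\Phi(s),\Phi'(s)\rangle=-b\,Q(N)\sum_{x\in s^{(k-1)}}\frac{G(x)}{Z(x)}\sum_{y\in s^{(t)}}\prod_{j=1}^tK_h(x_j,y_j).$$

By the definition of $Z$, the terms in which every $y_j$ is a coordinate of $x$ sum exactly to $-bU$. In each other piece of (D3), at least one new vertex is attached to a selected component. Such a piece has at least $k$ vertices and at most $t$ components, hence rank at least $i+1$. Multiplication by $Q(N)$ preserves the rank and brings the number of components to at most $t+D-k+1=D-i$. By (D1) and (D2),

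$$2\langle\Phi,\Phi'\rangle=-bU+bU_1,$$

where $U_1\in\mathcal D_k$ involves only ranks larger than $i$.

Similarly, $|\Psi_{h,t}[G/Z]|^2$ is a sum of diagrams with at least one edge, at least $k-1$ vertices and at most $t$ components. Indeed, the factors $K_h(x_j,y_j)$ join the components of the two copies in pairs. After multiplication by $Q_1(N)^2$, the number of components is at most

$$t+2(\delta-k+1)=2\delta-k+1-i\le2\delta-k.$$

Thus $|\Phi|^2=a_k^2n^{-2\eta(2q+1)}U_2$ with $U_2\in\mathcal D_k$.

*Iteration.* Adding the diagonal of this pair to $bU$ replaces $bU$ by finitely many terms of the same form. Each of them has either the same $q$ and a larger rank, or a larger $q$. Both the rank and $q$ are bounded on the terms that require treatment. Hence the procedure stops after a number of steps independent of $n$. We start it from $q=0$. □

### 6.2. Proof of Theorem 3.2

We begin with the class $\mathcal G$. Let $k_0$ be the largest terminal index not exceeding $\delta$, and let $P_k(N)=\prod_{j=k}^{\delta-1}(N-j)$. For $k_0\le k\le\delta$, set

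$$\Phi_k=a_kP_k(N)\Psi_{H_k,k},\qquad\Phi'_k=-\tfrac12H_kP_{k+1}(N)\Psi_{H_k,k}\quad(k<\delta),\qquad\Phi'_\delta=0.$$

These are features of the required degrees, because $a_k\le H_k$ and $(2+dk)\chi_k=2(1-\alpha_k)>1$. The pairs are admissible, since (6.4) and (3.2) give

$$\mathbb E\Delta(X,X')^2\le Ca_k^2H_k^{2+dk}=Cn^{-2}.$$

Fix $k$ with $\alpha_k<1/4$, and let $\lambda$ be one of its three scales $H_k,h,h'$. By (D3),

$$|\Psi_{\lambda,t}|^2=N(N-1)\cdots(N-t+1)+U_{\lambda,t},\tag{6.6}$$

where $U_{\lambda,t}$ is a sum of diagrams with at least one edge, at least $t$ vertices and at most $t$ components.

*Nonterminal indices.* For $k_0<k\le\delta$, relation (6.1) gives

$$|\Phi_k|^2+2\langle\Phi_{k-1},\Phi'_{k-1}\rangle=a_k^2P_k(N)^2\Big(|\Psi_{H_k,k}|^2-(N-k+1)|\Psi_{H_{k-1},k-1}|^2\Big).$$

The polynomial terms from (6.6) cancel. By (D2), the right-hand side belongs to $a_k^2\mathcal D_k$. The only part of the diagonals not yet accounted for is $|\Phi_{k_0}|^2$.

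*The terminal index.* Write $k=k_0$. If $\alpha_k\ge1/4$, then $|\Phi_k|^2$ is negligible. Otherwise $\alpha_k=\beta_{k-2}<1/4$, so $k\ge3$, and we add the pair

$$\Phi=-a_kP_k(N)(N-k+1)\Psi_{a_k,k-2},\qquad\Phi'=a_kP_k(N)\big(N-k+\tfrac32\big)\Psi_{a_k,k-2}.$$

Both members have degree $\delta-1$. The pair is admissible, because $(2+d(k-2))\alpha_k=2-2\alpha_k>1$ and $a_k^{4+d(k-2)}=n^{-2}$. Its diagonal, added to $|\Phi_k|^2$, gives

$$a_k^2P_k(N)^2\Big(|\Psi_{H_k,k}|^2-(N-k+1)(N-k+2)|\Psi_{a_k,k-2}|^2\Big).$$

The polynomial terms cancel again. By (D2), the factor $N-k+2$ turns every diagram with $k-2$ vertices into one with $k-1$ vertices. Hence this function also belongs to $a_k^2\mathcal D_k$.

We now apply Lemma 6.3 to each of these remainders. This yields a finite family of admissible pairs whose diagonals sum to a negligible function. We use Lemma 6.2 with $w=0$, taking for $r^*$ the function with kernels $f_0=\dots=f_{\delta-1}=\bar f/2$ and $f_\delta=0$.

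*The priors lie in the model.* For bounded $\xi$, the function $\sum_z\xi_z\prod_j\psi_{h,z_j}(x_j)$ is bounded by $C$ and is $C/h$-Lipschitz. So for any feature, $\langle\xi,\Psi_{h,t}[G]\rangle$ is a U-statistic whose kernel is $C$-Lipschitz and bounded by $C$ times the size. Multiplying a U-statistic of order $D$ by $N$ gives U-statistics of orders $D$ and $D+1$ with the same properties. By (1.2), these bounds pass to the chaos kernels.

Hence, for $c$ small and $n$ large, $r^0$ always defines a law in $\mathcal G_{\delta-1}$ and $r^1$ a law in $\mathcal G_\delta$. In both cases $f_k\ge\bar f/4$ for $k<\delta$.

*Separation.* Let $F$ be the symmetrization of $\sum_z\xi_z\prod_{j\le\delta}\psi_{H_\delta,z_j}(x_j)$, where $\xi$ is the coefficient vector of $\Phi_\delta$. By Lemmas 6.1(i) and 6.3, every other feature of degree $\delta$ has size $o(a_\delta)$. So the last kernel of $r^1$ is, uniformly,

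$$f_\delta=c\,a_\delta\big(\delta!\,F+o(1)\big).$$

Summing over the permutations $\pi$ of $\{1,\dots,\delta\}$, we have

$$\mathbb EF(x)^2=\frac1{\delta!}\sum_\pi\prod_jK_{H_\delta}(x_j,x_{\pi(j)})\ge\frac1{\delta!}.$$

Moreover $F$ is bounded, and $F(x)$ and $F(x')$ are independent unless $|x_j-x'_l|_\infty<2H_\delta$ for some $j,l$. Thus $\operatorname{var}\|F\|^2\le CH_\delta^d\to0$. It follows that $\|f_\delta\|\ge ca_\delta/2$ with probability tending to $1$. Therefore

$$R_n(\mathcal G,\delta,ca_\delta/2)\ge1-\mathrm{TV}(\mathbb M_0,\mathbb M_1)-o(1)\ge1-Cc^2-o(1).$$

Choosing $c$ small proves the first bound.

*The class $\mathcal P$.* Take $h=n^{-\beta_\delta}$ and the single pair $\Phi=h\Psi_{h,\delta}$, $\Phi'=0$. It is admissible, since $(2+d\delta)\beta_\delta>1$ and $h^{4+d\delta}=n^{-2}$. Apply Lemma 6.2 with

$$w=|\Phi|^2\mathbf 1_{N\le\ln n},\qquad\rho=|\Phi|^2\mathbf 1_{N>\ln n}.$$

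The Poisson tail makes $\rho$ negligible. Since $\sup w\to0$ and $M>3$, condition (2.3) holds for large $n$. Membership and separation follow as above, with $h$ in place of both $a_\delta$ and $H_\delta$. □

## 7. PROOF OF THEOREM 4.1

For large $n$ we have $\bar\delta_n\ge\delta$. If $\hat\delta\ne\delta$, then either $\hat T_\delta\le A_n$, or $\hat T_j>A_n$ for some $\delta<j\le\bar\delta_n$. Since $\mathcal H_\delta\subset\mathcal H_{j-1}$ for such $j$, Theorem 3.1 gives

$$\mathbb P(\hat\delta\ne\delta)\le A_n^{-1}\sum_{j\le\bar\delta_n}C_j\le A_n^{-1/2}.$$

Conversely, any estimator $\tilde\delta$ defines the test $\mathbf 1_{\tilde\delta\ge\delta}$. For every $c_0>0$ and large $n$, the restricted hypotheses of Theorem 3.2 are contained in $\mathcal G^*_{\delta-1}(m_n)$ and $\mathcal G^*_\delta(m_n)$. The two maximal error probabilities of $\tilde\delta$ therefore sum to at least $1-o(1)$. The proof for $\mathcal P$ is the same. □

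## 8. PROOF OF PROPOSITION 3.3

The first assertion is contained in Lemma 5.1.

The expressions in items 1 and 2 equal $1/4$ at their first index. They satisfy the recursion $\alpha_k=\theta_k$ and stay below $\beta_{k-2}$, which equals $2/(k+2)$ for $d=1$ and $1/k$ for $d=2$. Since also $\theta_k\le\alpha_{k-1}\le1/4$, both items follow by induction. Item 3 follows from $\alpha_1=1/4$.

For item 4, suppose that $\alpha_{k-1}=\beta_{k-3}\le1/4$, and let $L'=d(k-2)$. Then

$$\theta_k=\frac{2(2+L')}{(4+L')(2+L')-d(d-2)}\ge\beta_{k-2},$$

so $\alpha_k=\beta_{k-2}$. It therefore suffices to find, for each $d\ge3$, one index $k$ with $\theta_k\ge\beta_{k-2}$ and $\beta_{k-2}\le1/4$. For $d\ge4$, item 3 gives

$$\theta_3=\frac{d^2+16d+16}{16(d+1)(d+2)}.$$

- We have $\theta_3\ge\beta_1$ exactly when $d^2-12d-16\ge0$, that is, $d\ge14$.
- For $4\le d\le13$, we have $\alpha_3=\theta_3$. Then $\theta_4\ge\beta_2$ exactly when $3d^2-16d-16\ge0$, that is, $d\ge7$.
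- For $d=4,5,6$, one more step gives $\theta_5>0.1253$, $0.1082$ and $0.0958$ respectively. These exceed $\beta_3=1/8$, $2/19$ and $1/11$.
- For $d=3$, we get $\alpha_2=1/4$, $\alpha_3=7/32$, $\alpha_4=127/704$, $\alpha_5=0.14874\ldots$, $\alpha_6=0.12444\ldots$, and $\theta_7>0.1059>2/19=\beta_5$.

In each case, the index found is at most the smallest $\delta$ with $d(\delta-2)\ge14$. □
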